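# Sample Approximations of Bilevel Stochastic Linear Programs with Logarithmically Many Binary Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sample approximations of optimistic bilevel stochastic programming problems with probabilistic and quantile criteria are known to reduce to mixed integer problems with $N(k+s+1)$ binary variables. Here $N$ is the sample size, and the follower's linear problem has $k$ constraints and $s$ variables. We ask how many binary variables are necessary. We assume that the follower's matrix does not depend on the leader's strategy, that the other follower's data and the leader's loss are affine, and that the leader's feasible set and the follower's optimal sets are bounded. For $r\le N$ leader's variables, we construct an exact mixed integer linear formulation of polynomial size with $O\big(r\log(N/r)+r\log\binom{k+s}{k}\big)$ binary variables. For $k,s\ge 6$, this order is optimal in the worst case among mixed integer convex formulations of any size that retain all optimal strategies. For a class of problems with continuously distributed loss coefficients, the least number of binary variables describing the hypograph of the sample probability function is $r\log_2N+O(1)$ almost surely.

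**Keywords:** Bilevel programming · Sample approximation · Probabilistic criterion · Quantile criterion · Mixed integer formulation · Number of binary variables

## 1 Introduction

In a bilevel stochastic programming problem, the leader acts before the random parameters are observed, and the follower responds afterwards. Ivanov and Ignatov [1] considered such problems with a linear follower and with probabilistic and quantile criteria. They gave conditions for the convergence of sample approximations and reduced the approximations to mixed integer problems. Their reduction assigns $k+s+1$ binary variables to each realization. One of them shows whether the loss level is met, and the others describe complementary slackness. Convergence requires $N\to\infty$, so the number of binary variables grows linearly although the leader's dimension $r$ stays fixed. It is natural to ask whether this growth is necessary.

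Separate binary variables for each realization are also used in earlier reductions of bilevel and two-stage problems [2,3], and they are standard for probabilistic constraints [4]. Savings are known under additional structure. If only the right-hand sides of a single-level problem are random, one can sort their values and select one level in each row [5]. The Boolean approach [6,7] ties the number of binary variables to the number of distinct levels of the random parameters, which grows with $N$ for a continuous distribution. Realizations parametrized by the vertices of a polytope are treated in [8]. If the leader's variables are integer, their binary expansion can replace the complementarity variables [9].

For general data, one can list the cells of the hyperplane arrangement generated by the sample, as in [10], and select a cell by the logarithmic encoding of [11]. This requires few binary variables, but the size of the formulation is exponential in $r$. In combinatorial optimization, a small size can force a large number of integer variables [12]. We know of no earlier exact formulation for arbitrary real samples that has size polynomial in $N$ and $r$ and $o(N)$ binary variables for fixed $r$, even for a single-level linear probabilistic constraint with a random matrix.

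In this paper, we construct such a formulation under the linearity and boundedness conditions (i)–(iii) of Sect. 2. We add linear constraints and a few new binary variables to the usual reduction, after which all its original binary variables take the values 0 and 1 automatically (Theorem 1). For $N\ge r$ and $k,s\ge6$, we prove a worst-case lower bound of the same order in all four parameters (Theorem 2). For a class of random samples, we find the least number of binary variables up to an additive constant (Theorem 3).

The construction combines classical tools: Tucker's complementarity theorem [13], linearization of products with binary variables [14], and the description of Boolean circuits by linear inequalities [15]. Theorem 2 uses the midpoint argument of [16] and the idea, taken from [17], of iterating a zigzag function by a lexicographic follower.

## 2 Statement

We use the model of [1]. Let $U\subset\mathbb R^r$ be a nonempty convex compact set of leader's strategies. For $u\in U$ and a realization $x$ of a random vector $X$, put
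$$\mathcal Y^*(u,x):=\operatorname*{Arg\,min}_{y\in\mathbb R^s}\{c(u,x)^\top y\mid A(u,x)y\ge b(u,x),\ y\ge0\},\qquad \Phi(u,x):=\inf_{y\in\mathcal Y^*(u,x)}\Psi(u,y,x).$$
Here $A(u,x)$ is a $k\times s$ matrix with $k,s\ge1$, $\Psi$ is the leader's loss, and $\inf\emptyset=+\infty$. For a sample $x^1,\dots,x^N$, define
$$P^{(N)}_\varphi(u):=\frac1N\big|\{\nu\mid\Phi(u,x^\nu)\le\varphi\}\big|,\qquad \varphi^{(N)}_\alpha(u):=\min\{\varphi\in[-\infty,+\infty]\mid P^{(N)}_\varphi(u)\ge\alpha\},$$
where $\alpha\in(0,1]$. The sample approximations are the problems
$$U^{(N)}:=\operatorname*{Arg\,max}_{u\in U}P^{(N)}_\varphi(u),\qquad V^{(N)}:=\operatorname*{Arg\,min}_{u\in U}\varphi^{(N)}_\alpha(u).\tag{1}$$

We impose the following conditions for all $\nu=\overline{1,N}$:

(i) the matrix $A(u,x^\nu)=A_\nu$ does not depend on $u$;

(ii) the functions $b_\nu(u):=b(u,x^\nu)$, $c_\nu(u):=c(u,x^\nu)$ are affine in $u$, and $\Psi_\nu(u,y):=\Psi(u,y,x^\nu)$ is affine in $(u,y)$;

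(iii) the set $\mathcal Y^*(u,x^\nu)$ is bounded (possibly empty) for all $u\in U$.

Both criteria can be treated together. For the probabilistic criterion, we fix $\varphi\in\mathbb R$ and put $\theta=u$, $\Theta=U$, $d=r$. For the quantile criterion, we put $\theta=(u,\varphi)$, $\Theta=U\times[\varphi_-,\varphi_+]$, $d=r+1$, where $\varphi_-<\varphi_+$ are finite. Consider the hypograph
$$H_N:=\{(\theta,a)\mid\theta\in\Theta,\ 0\le a\le P^{(N)}_\varphi(u)\}.$$
Maximizing $a$ over $H_N$ gives exactly the strategies from $U^{(N)}$. Minimizing $\varphi$ over $H_N$ with $a=\alpha$ gives exactly the strategies from $V^{(N)}$, provided that the optimal value lies in $[\varphi_-,\varphi_+]$.

A *formulation* of a set $H$ with $m$ integer variables is a convex set in an extended space such that $H$ is the projection of those of its points at which $m$ marked coordinates are integer. The formulation is *binary* if these coordinates are restricted to $\{0,1\}$. A formulation of $H_N$ is *linear* if it is given by the condition $\theta\in\Theta$ and finitely many linear constraints. Its *size* is the number of these constraints and of the variables.

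Let us recall the usual formulation. Put $n:=k+s$. To a follower's variable $y$ and a dual variable $\lambda\in\mathbb R^k$ we assign the vector $p=(p_0,\dots,p_{2n})$ with
$$p_0=\varphi-\Psi_\nu(u,y),\quad (p_1,\dots,p_n)=(y,\ A_\nu y-b_\nu(u)),\quad (p_{n+1},\dots,p_{2n})=(c_\nu(u)-A_\nu^\top\lambda,\ \lambda).$$
Since $y$ and $\lambda$ are parts of $p$, these relations amount to $n+1$ equations
$$Q_\nu p=h_\nu(\theta),\tag{2}$$
where $Q_\nu$ is a constant matrix and $h_\nu$ is affine on $\mathbb R^d$. Every solution to (2) satisfies
$$\sum_{i=1}^np_ip_{n+i}=c_\nu(u)^\top y-b_\nu(u)^\top\lambda=:\gamma_\nu(\theta,p).\tag{3}$$
We call $p$ a *certificate for $\nu$ at $\theta$* if $p\ge0$, (2) holds, and $\gamma_\nu(\theta,p)=0$. By duality and (iii), a point $\theta\in\Theta$ satisfies $\Phi(u,x^\nu)\le\varphi$ if and only if such a certificate exists. For a large constant $\Gamma$, consider the constraints
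$$\theta\in\Theta,\qquad 0\le a\le\frac1N\sum_{\nu=1}^N\delta_\nu,\tag{4}$$
$$p^\nu\ge0,\qquad \|Q_\nu p^\nu-h_\nu(\theta)\|_\infty\le\Gamma(1-\delta_\nu),\tag{5}$$
$$p^\nu_i\le\Gamma\sigma^\nu_i,\qquad p^\nu_{n+i}\le\Gamma(1-\sigma^\nu_i),\qquad i=\overline{1,n},\ \nu=\overline{1,N}.\tag{6}$$
With binary $\delta_\nu$ and $\sigma_i^\nu$, this is the reduction of [1, Theorems 2 and 3] for linear data, up to notation and the placement of the large constants.

## 3 Reduction with Few Binary Variables

The new binary variables will select one point $v\in\mathbb R^d$ at which all the follower's problems behave as they do at $\theta$. Linear constraints will then determine $\delta_\nu$ and $\sigma^\nu$ from $v$.

A *basis* for $\nu$ is a $k$-element set $B\subset\{1,\dots,n\}$ indexing linearly independent columns of $(A_\nu,-I)$. For a basis $B$, system (2) has a unique solution such that
$$p_l=0\ \text{ for } l\in\{1,\dots,n\}\setminus B,\qquad p_{n+l}=0\ \text{ for } l\in B.\tag{7}$$
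This solution $p^{\nu B}(\theta)$ consists of the primal and dual basic solutions and the corresponding value $p_0$. It is affine in $\theta$. Its remaining $n+1$ coordinates are the functions
$$g_{\nu B0}:=p_0^{\nu B},\qquad g_{\nu Bi}:=p_i^{\nu B}+p_{n+i}^{\nu B},\quad i=\overline{1,n}.$$
We add $d$ auxiliary indices $\nu=N+1,\dots,N+d$. For them, system (2) is formed with $A_\nu=0$, $b_\nu=0$, $c_\nu=0$ and the first equation $p_0=\theta_{\nu-N}$. Thus all coordinates of $\theta$ occur among the functions $g_{\nu Bi}$. Two points of $\mathbb R^d$ are called *equivalent* if each function $g_{\nu Bi}$ has the same sign ($+$, $0$ or $-$) at both.

**Lemma 1.** *Let (i)–(iii) hold, let $\theta\in\Theta$ and $\nu\le N$, and let $v\in\mathbb R^d$ be equivalent to $\theta$. A certificate for $\nu$ at $v$ exists if and only if $p^{\nu B}(\theta)\ge0$ for some basis $B$.*

*Proof.* If $p^{\nu B}(\theta)\ge0$, then $p^{\nu B}(v)\ge0$, and this vector is a certificate by (3) and (7).

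Conversely, let a certificate at $v$ exist. Then the follower's problem at $v$ has a primal and dual feasible basis $B'$. By equivalence, $B'$ is primal and dual feasible at $\theta$ too. At each of the two points, the follower's optimal set consists of the feasible $y$ for which $p_l=0$ whenever $p^{\nu B'}_{n+l}>0$. This set of indices $l$ is the same at $v$ and at $\theta$. Hence the two optimal sets have the same recession cone, and the optimal set at $v$ is bounded by (iii).

The affine loss attains its minimum over this set at a vertex $y$ of the follower's feasible polyhedron. The simplex method with an anticycling rule, started at $y$, makes only degenerate steps. It stops at a dual feasible basis $B$ representing $y$. The loss at $y$ does not exceed the loss in the certificate, so $p^{\nu B}(v)\ge0$. By equivalence, $p^{\nu B}(\theta)\ge0$. Lemma 1 is proved.

A *label* is a quadruple $(\nu,B,i,\kappa)$, where $1\le\nu\le N+d$, $B$ is a $k$-element subset of $\{1,\dots,n\}$, $0\le i\le n$, and $\kappa\in\{-1,0,1\}$. The number of labels is
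$$M:=3(N+d)(n+1)\binom nk.$$
Fix $\varepsilon>0$. A *code* is a set of $d$ labels such that each $B$ is a basis for its $\nu$ and the $d$ equations $g_{\nu Bi}(v)=\kappa\varepsilon$ have a unique solution $v$.

**Lemma 2.** *If $\varepsilon$ is sufficiently small, then every $\theta\in\mathbb R^d$ is equivalent to the solution of some code.*

*Proof.* There are finitely many equivalence classes. Choose a point in each class, and let $\varepsilon$ not exceed any nonzero value $|g_{\nu Bi}|$ at these points. Given $\theta$, impose for each function $g=g_{\nu Bi}$ the constraint $g(v)\ge\varepsilon$, $g(v)=0$ or $g(v)\le-\varepsilon$ according to the sign of $g(\theta)$. The resulting polyhedron is nonempty, and its points are equivalent to $\theta$. It contains no line, because every coordinate has a constant sign on it. Therefore it has a vertex. Any $d$ linearly independent constraints active at this vertex give the required code. Lemma 2 is proved.

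The next lemma produces binary values without integrality constraints. We denote the vector of ones by $\mathbf 1$.

**Lemma 3.** *For every real matrix $E$, the system*
$$Ew=0,\qquad w\ge\chi,\qquad E^\top\mu\ge\mathbf 1-\chi,\qquad 0\le\chi\le\mathbf 1\tag{8}$$
*in the variables $w,\mu,\chi$ has a solution. In every solution, the vector $\chi$ is binary, and $\chi_l=1$ if and only if there is $w'\ge0$ with $Ew'=0$ and $w'_l>0$.*

*Proof.* Tucker's theorem [13] states that there are $w\ge0$ and $\mu$ with $Ew=0$, $E^\top\mu\ge0$ and $w+E^\top\mu>0$. After multiplication by a large number, they satisfy (8), where $\chi$ is the indicator of the support of $w$.

For any solution to (8), we have $0=w^\top E^\top\mu\ge\sum_l\chi_l(1-\chi_l)$. Hence $\chi$ is binary. If $\chi_l=1$, we can take $w'=w$. If $\chi_l=0$, then every $w'\ge0$ with $Ew'=0$ satisfies $0=w'^\top E^\top\mu\ge w'_l$. Lemma 3 is proved.

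We apply this lemma to the matrices $E_\nu(v)$ defined by
$$E_\nu(v)(\tau,p):=\big(Q_\nu p-\tau h_\nu(v),\ \gamma_\nu(v,p)\big),\qquad \tau\in\mathbb R,\ p\in\mathbb R^{2n+1}.$$
A nonnegative vector $(\tau,p)$ with $\tau>0$ lies in the kernel of $E_\nu(v)$ if and only if $p/\tau$ is a certificate at $v$. The entries of $E_\nu(v)$ are affine in $v$. Thus system (8) for this matrix is linear except for products $tv$, where $t$ is a coordinate of $w$ or $\mu$.

To linearize these products, we describe $v$ by a square system. Given a list of $d$ labels, take the unknown $\omega=(v,\tilde p^1,\dots,\tilde p^d)\in\mathbb R^{d(2n+2)}$. For the $j$th label $(\nu,B,i,\kappa)$, write the following $2n+2$ equations:

- the $n+1$ equations $Q_\nu\tilde p^j=h_\nu(v)$;
- the $n$ equations (7) for $\tilde p^j$;
- the equation $\tilde p^j_i+\tilde p^j_{n+i}=\kappa\varepsilon$ if $i\ge1$, or $\tilde p^j_0=\kappa\varepsilon$ if $i=0$.

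Let the binary vector $z$ consist of the indicator vectors of $\nu$, $B$, $i$ and $\kappa$ for all $d$ labels. All coefficients of these equations are affine in $z$. For example, the $l$th equation (7) reads $(1-z')\tilde p^j_l+z'\tilde p^j_{n+l}=0$, where the coordinate $z'$ of $z$ indicates that $l\in B$. We write the system as
$$R(z)\omega=\rho(z).$$
If the labels form a code, the first two groups of equations give $\tilde p^j=p^{\nu B}(v)$. In this case $R(z)$ is nonsingular, and the first $d$ coordinates of $\omega$ form the solution of the code.

The new formulation consists of (4)–(6), with continuous $\delta_\nu$ and $\sigma^\nu_i$, and three further groups of constraints.

**(a)** Introduce $m:=\lceil\log_2\binom Md\rceil$ binary variables. They form the number of a $d$-element set of labels in lexicographic order; unused numbers denote a fixed such set. The set can be recovered from its number in time polynomial in $d$ and $\log M$ by enumerative decoding [18] with binary search. Each $B$ is recovered in the same way. Hence $z$ is computed by a Boolean circuit with at most $N\operatorname{poly}(d,n)$ gates. Assign a continuous variable to each gate, and impose $o=1-o_1$ for a negation and $\max\{0,o_1+o_2-1\}\le o\le\min\{o_1,o_2\}$ for a conjunction. For binary inputs, these constraints determine $z$.

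**(b)** For each $\nu\le N$, introduce variables $w^\nu,\mu^\nu,\chi^\nu$. Introduce also a square matrix $S$ and, for each coordinate $t$ of $w^\nu$ and $\mu^\nu$, a vector $\omega^t$. Impose
$$R(z)S=I,\qquad R(z)\omega^t=t\rho(z).\tag{9}$$
Every nonlinear term here is the product of a coordinate $z'$ of $z$ and a continuous variable $t'$. Replace it by a new variable $t''$ with $|t''|\le\Gamma z'$ and $|t''-t'|\le\Gamma(1-z')$. For binary $z'$, these inequalities mean exactly that $t''=z't'$ and $|t'|\le\Gamma$.

**(c)** For each $\nu\le N$, impose (8) on $w^\nu,\mu^\nu,\chi^\nu$ with $E=E_\nu(v)$, replacing every product $tv$ by the first $d$ coordinates of $\omega^t$. Set $\delta_\nu$ equal to the coordinate of $\chi^\nu$ corresponding to $\tau$. Set $\sigma_i^\nu$ equal to the coordinate corresponding to $p_i$, $i=\overline{1,n}$.

**Theorem 1.** *Let (i)–(iii) hold. Let $\varepsilon$ be sufficiently small and then $\Gamma$ be sufficiently large. Then:*

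1. *constraints (4)–(6) and (a)–(c) form a linear binary formulation of $H_N$ with*
$$m\le d\log_2\Big(9\Big(1+\frac Nd\Big)(n+1)\binom nk\Big)+1\tag{10}$$
*binary variables;*
2. *its size is at most $N^2\operatorname{poly}(d,n)$, and it can be reduced to $NL\operatorname{poly}(d,n)$ if the coefficients of (2) are integers with at most $L$ binary digits;*
3. *if the data and a given box containing $\Theta$ are rational, then the formulation, including $\varepsilon$ and $\Gamma$, can be constructed in polynomial time.*

*Proof.* Take a feasible point at which the $m$ variables from (a) are binary. Then $z$ is binary, so equations (9) hold. The first of them shows that $R(z)$ is nonsingular. Let $v$ consist of the first $d$ coordinates of $R(z)^{-1}\rho(z)$. By the second equation in (9), the first $d$ coordinates of $\omega^t$ equal $tv$. Thus (8) holds for the matrices $E_\nu(v)$, and all $\delta_\nu$, $\sigma_i^\nu$ are binary by Lemma 3. If $\delta_\nu=1$, then (3), (5) and (6) show that $p^\nu$ is a certificate at $\theta$. Now (4) gives $(\theta,a)\in H_N$.

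Conversely, let $(\theta,a)\in H_N$. By Lemma 2, there is a code whose solution $v$ is equivalent to $\theta$. Give the binary variables the number of this code. Put $S=R(z)^{-1}$, take a solution to (8) for each matrix $E_\nu(v)$, and put $\omega^t=tS\rho(z)$. These values can be chosen to depend only on the code. There are finitely many codes, so one constant $\Gamma$ bounds all of them. We also take $\Gamma$ to bound all coordinates of $h_\nu$ and $p^{\nu B}$ on $\Theta$. Then (a)–(c) hold, and it remains to choose the vectors $p^\nu$.

Suppose that $\Phi(u,x^\nu)>\varphi$. Then no basis satisfies $p^{\nu B}(\theta)\ge0$. By Lemma 1, there is no certificate at $v$, so $\delta_\nu=0$ by Lemma 3. The vector $p^\nu=0$ satisfies (5) and (6).

Suppose that $\Phi(u,x^\nu)\le\varphi$. Lemma 1, applied to the point $\theta$ itself, gives a basis $B$ with $p^\nu:=p^{\nu B}(\theta)\ge0$. The vector $\bar p:=p^{\nu B}(v)$ is a certificate at $v$ with the same support as $p^\nu$. Applying Lemma 3 with $w'=(1,\bar p)$, we see that $\delta_\nu=1$ and that $\sigma^\nu_i=1$ whenever $p_i^\nu>0$.

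Now let $p^\nu_{n+i}>0$. If $\sigma_i^\nu=1$, then dividing the nonnegative kernel vector $w^\nu+(1,\bar p)$ by its first coordinate gives a certificate at $v$ whose coordinates $i$ and $n+i$ are both positive. This contradicts (3). Hence $\sigma_i^\nu=0$, and (5) and (6) hold.

In both cases $\delta_\nu$ indicates whether $\Phi(u,x^\nu)\le\varphi$, so (4) holds as well. Estimate (10) follows from $\binom Md\le(\mathrm eM/d)^d$ and $3\mathrm e<9$. The first assertion is proved.

There are $O(Nn)$ vectors $\omega^t$, each of dimension $O(dn)$, and $z$ has $O(d(N+d+n))$ coordinates. This gives the first size bound. For integer data, expand the coefficients of (2) in binary digits, treating positive and negative coefficients separately. For the index $\nu$ of a selected label, each digit is a sum of coordinates of $z$ that takes only the values 0 and 1. Hence $R$ and $\rho$ are affine in $L\operatorname{poly}(d,n)$ such quantities. Using them instead of $z$ in (b) gives the second size bound.

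For the last assertion, we use the bounds on the encoding length of solutions to rational linear systems [19, Chap. 10]. The coefficients of all $g_{\nu Bi}$ have polynomial length. The largest $\varepsilon\le1$ for which a given polyhedron from Lemma 2 is nonempty is the value of a linear program in $d+1$ variables. Its length is therefore polynomial, whatever the number of constraints. Given $\varepsilon$ of polynomial length, the values $S$, $v$, $w^\nu$, $\mu^\nu$ and $\omega^t$ can also be chosen of polynomial length. Thus one can take $1/\varepsilon$ and $\Gamma$ to be powers of two whose exponents are fixed polynomials in the input length. Theorem 1 is proved.

*Remark 1.* The circuit in (a) serves only to make (10) tight. One can instead declare the indicator vectors of the sets $B$ binary and select $\nu$, $i$, $\kappa$ by the logarithmic encoding of [11]. This gives $d\big(\lceil\log_2(N+d)\rceil+n+\lceil\log_2(n+1)\rceil+2\big)$ binary variables.

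Let us note two special cases. The first is a single-level problem.

**Corollary 1.** *Let $T_\nu\in\mathbb R^{k\times r}$ and $\beta^\nu\in\mathbb R^k$ be arbitrary. The set of $u\in U$ satisfying at least $\alpha N$ of the systems $T_\nu u\ge\beta^\nu$, $\nu=\overline{1,N}$, has a linear formulation of size $N^2\operatorname{poly}(r,k)$ with at most $r\log_2\big(9(1+N/r)(k+1)(k+2)\big)+1$ binary variables.*

*Proof.* Let the follower minimize a scalar $y\ge0$ subject to $y\mathbf 1\ge\beta^\nu-T_\nu u$. Put $\Psi=y$, $\varphi=0$, $a=\alpha$, and apply Theorem 1. Corollary 1 is proved.

The second case includes the production planning model [1, Example 2] when the cost of buying resources is linear and only the follower's resource prices are random.

**Corollary 2.** *Let (i)–(iii) hold, let $A_\nu$, $b_\nu$, $\Psi_\nu$ be the same for all $\nu\le N$, and let $c_\nu$ not depend on $u$. Then $H_N$ has a linear formulation of size $N\operatorname{poly}(d,n)$ with at most $d\log_2\big(18(n+1)\binom nk\big)+1$ binary variables, whatever the sample size.*

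*Proof.* For $\nu\le N$, each function $g_{\nu Bi}$ is either constant or independent of $\nu$. Constant functions do not occur in codes. Hence it suffices to use the labels with $\nu=1$ or $\nu>N$. Corollary 2 is proved.

## 4 Lower Bounds

In this section, general integer variables and formulations of any size are allowed. We use the following lemma from [16].

**Lemma 4.** *Let a set $H$ have a formulation with $m$ integer variables. Let $W\subset H$ be such that the midpoint of any two distinct points of $W$ lies outside $H$. Then $|W|\le2^m$.*

*Proof.* Otherwise, two points of $W$ have preimages whose integer vectors are congruent modulo 2. The midpoint of these preimages is feasible, which is a contradiction. Lemma 4 is proved.

Suppose that a mixed integer convex problem has exactly $U^{(N)}$ as the set of optimal values of $u$, as required in [1, Theorem 2]. Bounding its objective function by the optimal value gives a formulation of $U^{(N)}$ with the same integer variables. The same holds for $V^{(N)}$. It therefore suffices to prove lower bounds for these sets, and such bounds also apply to $H_N$.

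**Theorem 2.** *Let $k,s\ge6$ and $r\le K\le N$, where $K$ is an integer. There are a problem and a sample satisfying (i)–(iii), with only $b$ depending on $x$, such that the set $U^{(N)}$ for $\varphi=0$ coincides with $V^{(N)}$ for $\lceil\alpha N\rceil=K$, and every formulation of this set has at least*
$$r\log_2\Big(1+\Big\lfloor\frac{N-K}r\Big\rfloor\Big)+\frac r{88}\log_2\binom nk\tag{11}$$
*integer variables.*

*Proof.* Put $\Lambda:=\lfloor\min\{k,s\}/6\rfloor\ge1$ and $J:=\lfloor\max\{k,s\}/(3\Lambda)\rfloor\ge2$. A *zigzag* with nodes $0=t_0<\dots<t_J=1$ is the function on $[0,1]$ that equals 0 at nodes with even index, equals 1 at nodes with odd index, and is affine between them. A set is called *midpoint-free* if it does not contain the midpoint of any two of its distinct points.

Let $Z\subset[0,1]$ be finite and midpoint-free. We claim that there is a zigzag $f$ with rational nodes such that $f^{-1}(Z)$ is midpoint-free. The points of $f^{-1}(Z)$ are the sums $\sum_i\beta_it_i$, where $\beta$ is a probability vector supported on two adjacent indices whose weight at the odd index belongs to $Z$.

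Three distinct vectors of this kind cannot satisfy $\beta+\beta'=2\beta''$. Indeed, they would be supported on the same pair of indices, and $Z$ would contain a midpoint. So $\beta+\beta'-2\beta''$ is a nonzero vector with zero sum of coordinates. The equation $\sum_i(\beta_i+\beta_i'-2\beta_i'')t_i=0$ is then not an identity in $t_1,\dots,t_{J-1}$. Choosing rational nodes that satisfy none of these finitely many equations proves the claim.

Starting from $Z=\{0\}$, choose $f_\Lambda,\dots,f_1$ in this way, and put $F:=f_\Lambda\circ\dots\circ f_1$. The function $F$ has $J^\Lambda$ affine pieces, each mapped onto $[0,1]$. Its zero set $Z_0$ is midpoint-free, and
$$|Z_0|=\lfloor J^\Lambda/2\rfloor+1\ge J^{\Lambda/2}.$$

Next, we construct a follower who computes $F(t)$ from a parameter $t$ in the right-hand side. The follower's problem has $\Lambda$ layers. Layer $l$ has the input $t^{(l-1)}$ and the output $t^{(l)}$, where $t^{(0)}=t$. The objective functions of the layers are minimized lexicographically, beginning with the first.

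If $s\ge k$, let $t_{l0},\dots,t_{lJ}$ be the nodes of $f_l$. Layer $l$ has variables $y_{l0},\dots,y_{lJ}\ge0$ and the constraints
$$\sum_iy_{li}=1,\qquad \sum_it_{li}y_{li}=t^{(l-1)}.$$
Its objective function is $\sum_it_{li}^2y_{li}$, and its output is $\sum_{i\text{ odd}}y_{li}$. By strict convexity of the square, the minimizer is supported on two adjacent nodes. Hence $t^{(l)}=f_l(t^{(l-1)})$. In total, we use $4\Lambda\le k$ inequalities and $(J+1)\Lambda\le s$ variables.

If $k>s$, write $f_l=f_l'-f_l''$, where each of the functions $f_l'$, $f_l''$ is nonnegative on $[0,1]$ and is the maximum of $J$ rational affine functions. Layer $l$ has two variables with $y_l'\ge f_l'(t^{(l-1)})$ and $y_l''\ge f_l''(t^{(l-1)})$. Its objective function is $y_l'+y_l''$, and its output is $y_l'-y_l''$. We also add the constraints $0\le t\le1$. In total, we use $2J\Lambda+2\le k$ inequalities and $2\Lambda\le s$ variables.

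In both cases, every feasible choice for the first layers extends to the later ones. Thus, for $t\in[0,1]$, the lexicographic minimizer is unique and has $t^{(\Lambda)}=F(t)$. For $t\notin[0,1]$, the problem is infeasible. By [17, Lemma 6], for a fixed rational matrix and rational objective vectors, lexicographic minimization is equivalent to minimization of one weighted sum whose weights do not depend on the right-hand side. We take this sum as the follower's objective function and put $\Psi:=t^{(\Lambda)}$. To reach the dimensions $k$ and $s$, we add trivial constraints and unused variables with unit cost.

Put $N_0:=1+\lfloor(N-K)/r\rfloor$ and $U:=[0,4^{N_0}+1]^r$. A realization $x$ specifies $t$ as an affine function of $u$. The sample consists of:

- the realizations $t=u_j-4^i$ for $j=\overline{1,r}$, $i=\overline{1,N_0}$;
- $K-r$ realizations with $t\equiv0$;
- the remaining $N-K-r(N_0-1)\ge0$ realizations with $t\equiv2$.

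All losses are nonnegative, and at most $K$ of them vanish at any $u$. Exactly $K$ vanish if and only if $u\in Z_1^r$, where $Z_1:=\bigcup_{i=1}^{N_0}(4^i+Z_0)$. Hence $U^{(N)}=V^{(N)}=Z_1^r$.

For $i<i'$, the midpoint of a point of $4^i+Z_0$ and a point of $4^{i'}+Z_0$ lies strictly between $4^{i'-1}+1$ and $4^{i'}$. Therefore $Z_1$ and $Z_1^r$ are midpoint-free. By Lemma 4,
$$m\ge r\log_2N_0+\frac r2\,\Lambda\log_2J.$$
Finally, $6\Lambda\le\min\{k,s\}\le11\Lambda$ and $n\le6\Lambda(J+1)$. Thus
$$\binom nk\le\big(\mathrm e(J+1)\big)^{11\Lambda}\le J^{44\Lambda},$$
which gives (11). Theorem 2 is proved.

For $N\ge r$ and $k,s\ge6$, the right-hand side of (10) is at most $d\big(\log_2\lfloor N/r\rfloor+3\log_2\binom nk\big)$. Taking $K=r$ in (11), we conclude that the worst-case number of integer variables has the order
$$r\log\frac Nr+r\log\binom{k+s}k$$
for both criteria, with absolute constants. For the quantile criterion, the worst case here includes the choice of $\alpha$. If $\alpha<1$ and $r$ are fixed, the first term of (11) is still $r\log_2N-O(1)$.

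The following examples show that the linearity conditions cannot be dropped from Theorem 1.

*Example 1.* Let the follower minimize $y\ge0$ subject to $u_1y\ge1$, so that (i) fails. Put $U=[1,2]\times[0,1]$, $\Psi=u_2-y$, $\varphi=0$, $N=1$. Then $U^{(1)}=\{u\in U\mid u_2\le1/u_1\}$. The midpoint of any two distinct points $(t,1/t)$ lies outside this set. By Lemma 4, it has no formulation with finitely many integer variables.

*Example 2.* Let $\Psi$ be convex instead of affine. Take $r=4$ and $2^N$ distinct points $u_I$ on the curve $(t,t^2,t^3,t^4)$, indexed by the sets $I\subset\{1,\dots,N\}$. Let $U$ be their convex hull. It is a cyclic polytope, so any two of its vertices are joined by an edge. Let $\Psi(u,y,x^\nu)$ be the distance from $u$ to $\operatorname{conv}\{u_I\mid\nu\in I\}$. Take $\varphi=0$ and any follower with a unique optimal solution. Then $P_0^{(N)}(u_I)=|I|/N$, whereas the value at the midpoint of $u_I$ and $u_{I'}$ is $|I\cap I'|/N$. Lemma 4, applied to the points $(u_I,|I|/N)$, shows that $H_N$ requires at least $N$ integer variables.

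## 5 Formulations for Random Samples

The sample in Theorem 2 is specially chosen. We now show that the coefficient of $\log_2N$ in (10) is exact for almost all samples from a broad class of distributions.

**Theorem 3.** *Let $U$ have nonempty interior, and let the following conditions hold for every realization:*

- *$A$ and $c$ do not depend on $u$, and $b$ is affine in $u$;*
- *the follower's optimal set is nonempty and bounded for all $u\in U$;*
- *$\Psi=\xi_0+\xi^\top u+q^\top y$.*

*Let $(\xi_0,\xi)$ have a positive density on $\mathbb R^{r+1}$ and be independent of $X':=(A,b,c,q)$. Let $X^1,X^2,\dots$ be independent copies of $X$. Then there is a constant $C$ such that, almost surely, for all sufficiently large $N$ the least number $m_N$ of binary variables in a binary formulation of $H_N$ satisfies*
$$|m_N-d\log_2N|\le C.$$

*Proof.* The upper bound follows from Theorem 1. For the lower bound, write $\Phi(u,X)=\xi_0+\xi^\top u+\psi(u,X')$, where
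$$\psi(u,X')=\min\{q^\top y\mid Ay\ge b(u),\ y\ge0,\ c^\top y\le c^*(u)\}$$
and $c^*(u)$ is the follower's optimal value. A finite optimal value of a linear program is a continuous piecewise affine function of the right-hand side on its domain. Using this fact twice, we see that $\psi(\cdot,X')$ is continuous and piecewise affine on $U$. Therefore it is affine on some ball from a fixed countable family. Hence there is an open ball $V\subset U$ on which it is affine with positive probability. Put $\Theta_0:=V$ if $d=r$, and $\Theta_0:=V\times(\varphi_-,\varphi_+)$ if $d=r+1$.

Let $F_\nu(\theta):=\varphi-\Phi(u,X^\nu)$. We call a set of $d$ indices *good* if:

- the corresponding functions $F_\nu$ are affine on $\Theta_0$ and have a common zero there;
- their gradients are linearly independent;
- the last unit vector of $\mathbb R^d$ is a combination of these gradients with positive coefficients.

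Condition on the data $X'$ of $d$ realizations for which $\psi$ is affine on $V$. The listed properties then hold on a nonempty open set of values of the $d$ vectors $(\xi_0,\xi)$. For $d=r+1$, the last two properties say that zero lies in the interior of the convex hull of the $r+1$ gradients of $\Phi$. Thus a given set of indices is good with positive probability. By the strong law of large numbers for $U$-statistics [20, Sect. 5.4], there is $c_0>0$ such that, almost surely, $\{1,\dots,N\}$ contains at least $c_0N^d$ good sets for all large $N$.

The common zero $\theta$ of a good set is called its *corner*. Since $\xi_0$ has a conditional density, $F_\nu$ vanishes at any fixed point with probability zero. By independence, almost surely no function with an index outside a good set vanishes at its corner. In particular, distinct good sets have distinct corners.

Write $P(\theta):=P^{(N)}_\varphi(u)$. By continuity, all points $\tilde\theta\ne\theta$ near a corner $\theta$ satisfy
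$$P(\tilde\theta)\le P(\theta),\qquad\text{with strict inequality if }\tilde\theta_d\le\theta_d.\tag{12}$$
Indeed, the functions with indices outside the good set keep their signs near $\theta$. If all $d$ functions of the good set are nonnegative at $\tilde\theta$, then at least one of them is positive by linear independence. The last property of a good set then gives $\tilde\theta_d>\theta_d$.

Take two distinct corners $\theta,\theta'$. Order them so that either $P(\theta)<P(\theta')$, or $P(\theta)=P(\theta')$ and $\theta'_d\le\theta_d$. In both cases, (12) shows that the segment from $(\theta,P(\theta))$ to $(\theta',P(\theta'))$ leaves $H_N$ immediately after its first endpoint. In a binary formulation, the points represented by one value of the binary vector form a convex subset of $H_N$. Hence distinct corners require distinct binary vectors, and $2^{m_N}\ge c_0N^d$. Theorem 3 is proved.

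## 6 Conclusion

We studied the number of binary variables needed in sample approximations of bilevel problems with probabilistic and quantile criteria. Under conditions (i)–(iii), a formulation of polynomial size needs only logarithmically many of them in the sample size. For $N\ge r$ and $k,s\ge6$, the worst-case order was found in all four parameters. For the random samples of Theorem 3, the number was found up to an additive constant.

These results concern formulations and not running times. The constants $\Gamma$ and $1/\varepsilon$ can be very large, and enumerating all values of the new binary variables is no faster than enumerating the cells of the arrangement. The numerical behaviour of the formulation was not examined. Two theoretical questions also remain. For the quantile criterion with one fixed level $\alpha<1$, our bounds place the worst-case coefficient of $\log_2N$ between $r$ and $r+1$. We also do not know whether the size can be made nearly linear in $N$ for arbitrary real data.
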